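\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Eae}{\mathscr{E}^{\rm ae}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Penalty Thresholds for the Shared-Constraint Approach\\ to Multi-leader Multi-follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-leader multi-follower game, each leader optimizes subject to its own conjecture of the followers' equilibrium, and an equilibrium among the leaders may fail to exist. Kulkarni and Shanbhag restored existence for potential games by imposing on every leader the equilibrium constraints of its rivals. We ask how weakly these added constraints can be enforced. We replace them by a penalty of $\rho$ per unit of violation, so that $\rho=0$ is the conventional game, and seek the least $\rho$ that guarantees a global equilibrium. For compact potential games with $N$ leaders whose objectives are $1$-Lipschitz in the follower variables, the answer is exactly $N-1$. The lower bound needs only scalar leaders and one follower who plays their average. We then study the subclass of bilinear games, in which scalar leaders have arbitrary continuous private costs and bilinear payments, and $p$ scalar followers respond linearly. Here the threshold lies between $\sqrt{N-1}$ and $\sqrt{N-1}+2$ for $p=1$, is $\Omega(N^{1-1/(2p)})$ for each fixed $p$, and is $\Theta(N/\ln N)$ for $p\ge\frac12\ln N$. The upper bound for $p=1$ rests on a fixed-point lemma for sums of discontinuous functions.
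\end{abstract}

\section{Introduction}

We study games in which several Stackelberg leaders move simultaneously, each anticipating the equilibrium of a game among common followers. Such models describe, for example, firms that commit to quantities before the rest of a market responds~\cite{Sherali}. The equilibrium constraint makes the leaders' problems nonconvex. Pang and Fukushima~\cite{PF} showed that a game of two leaders with linear objectives can already have no equilibrium.

Kulkarni and Shanbhag~\cite{KS} obtained a general existence theorem by changing the game. In their formulation, a leader may deviate only if the follower equilibria conjectured by its rivals remain equilibria afterwards. The constraints are then shared, and if the objectives have a potential, any minimizer of the potential over the shared set is an equilibrium. They also showed that the Nash strong-stationary points of the conventional game are those of the new game at which the multipliers of the added constraints vanish. On this basis they suggested using the new game as a path to equilibria of the old one~\cite[Section 4.1]{KS}.

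The added constraints can be very restrictive. If the follower response is unique and changes whenever a single leader moves, then no deviation is feasible and every feasible point is an equilibrium. One therefore wants equilibria that rely on these constraints as little as possible. To measure this reliance, we let a leader violate the constraints at a price $\rho$ per unit of distance. This price is a global counterpart of the size of their multipliers. Our results are the following.

\begin{enumerate}
\item[(i)] We find exactly which penalties guarantee existence in compact potential games. Suppose leader $i$ has penalty $\rho_i$ and an objective that is $L_i$-Lipschitz in the follower variables. Existence is guaranteed if and only if $\rho_i\ge\sum_{j\ne i}L_j$ for all $i$. The minimizer used in~\cite{KS} attains this bound, so no other choice of equilibrium does better in the worst case. If no objective depends directly on rival strategies, the exact condition becomes $\sum_iL_i/(L_i+\rho_i)\le1$. For $L_i=1$ and a common penalty, both conditions read $\rho\ge N-1$.

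\item[(ii)] We show that other equilibria do better in bilinear games. These have scalar leaders, possibly nonconvex private costs, bilinear payments with $L_i=1$, and a linear follower response in $\R^p$. The potential minimizer may still need a penalty arbitrarily close to $N-1$. The threshold for existence, however, is $\sqrt{N-1}$ up to an additive $2$ when $p=1$. It is $O(N/\ln N)$ uniformly in $p$, and this order is attained when $p\ge\frac12\ln N$. For fixed $p\ge2$ we prove a lower bound of order $N^{1-1/(2p)}$, but not a matching upper bound.
\end{enumerate}

Section~\ref{sec:form} gives the formulations and reviews related work. Section~\ref{sec:pot} treats potential games. Section~\ref{sec:bil} states the results for bilinear games and proves the upper bounds, and Section~\ref{sec:ex} constructs the example behind the lower bounds. Section~\ref{sec:conc} concludes.

\section{Multi-leader multi-follower games: formulations and background}\label{sec:form}

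We first recall the two formulations studied in~\cite{KS}. We then define a family of games lying between them and discuss earlier work.

\subsection{Conventional and shared-constraint formulations}

There are $N\ge2$ leaders. Leader $i$ chooses a strategy $x_i$ in a nonempty compact convex subset $X_i$ of a Euclidean space, and $X=\prod_iX_i$. The set of follower equilibria at $x\in X$ is $S(x)\subseteq Y$, where $Y\subseteq\R^p$ is compact and convex. Leader $i$ also chooses a conjecture $y_i\in S(x)$, and minimizes $\varphi_i(x_i,y_i;x^{-i})$. Norms are Euclidean. We assume throughout that
\begin{enumerate}
\item[(A1)] $S$ has nonempty values and a closed graph;
\item[(A2)] each $\varphi_i$ is continuous on $X\times Y$ and $L_i$-Lipschitz in $y_i$, where $L_i>0$.
\end{enumerate}
The feasible set
\[
\F=\{(x,y): x\in X,\ y_i\in S(x)\text{ for }i=1,\dots,N\}
\]
is then nonempty and compact. Every continuous function $S$ is the equilibrium map of a follower game: let follower $\ell$ choose $\eta\in\R$ to minimize $\frac12(\eta-S_\ell(x))^2$.

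A \emph{deviation} of leader $i$ from $(x,y)\in\F$ is a pair $(u_i,v_i)$ with $u_i\in X_i$ and $v_i\in S(u)$. Here and below, $u=(u_i,x^{-i})$. A point of $\F$ is an equilibrium of the conventional game $\E$ if no deviation lowers the cost of the deviating leader. The shared-constraint game $\Eae$ of~\cite{KS} allows only those deviations for which $y_j\in S(u)$ for all $j\ne i$.

The game is a \emph{potential game}~\cite{MS} if there is a function $\pi$ on $X\times Y^N$ such that, for each $i$, the difference $\pi-\varphi_i$ does not depend on $(x_i,y_i)$. It is \emph{separable} if no $\varphi_i$ depends on $x^{-i}$. In that case $\sum_i\varphi_i$ is a potential.

\subsection{The penalized formulation}

Each leader keeps its own equilibrium constraint and pays for the largest violation of a rival's constraint. This penalty vanishes on $\F$, which leads to the following definition.

\begin{definition}[$\rho$-equilibrium]
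Let $\rho\in[0,\infty)^N$. A point $(x,y)\in\F$ is a \emph{$\rho$-equilibrium} if, for every leader $i$ and every deviation $(u_i,v_i)$,
\begin{equation}\label{eq:def}
\varphi_i(x_i,y_i;x^{-i})-\varphi_i(u_i,v_i;x^{-i})\ \le\ \rho_i\max_{j\ne i}\dist(y_j,S(u)).
\end{equation}
A scalar $\rho$ stands for the vector $(\rho,\dots,\rho)$.
\end{definition}

The $0$-equilibria are the equilibria of $\E$, and the set of $\rho$-equilibria grows with $\rho$. Every $\rho$-equilibrium is an equilibrium of $\Eae$, since the deviations allowed there incur no penalty. When $S$ is single-valued, we identify a point of $\F$ with $x$, and \eqref{eq:def} becomes
\begin{equation}\label{eq:single}
\varphi_i(x_i,S(x);x^{-i})-\varphi_i(u_i,S(u);x^{-i})\ \le\ \rho_i\|S(u)-S(x)\|.
\end{equation}

\begin{remark}[Relationship to multipliers]
Let $S$ be single-valued, and let $\beta_i^j$ be the multiplier of the constraint $S(u)=y_j$ in the problem of leader $i$. If $x_i$ minimizes the Lagrangian
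\[
\varphi_i(u_i,S(u);x^{-i})+\sum_{j\ne i}(\beta_i^j)^\top(S(u)-y_j)
\]
over $u_i\in X_i$, then \eqref{eq:single} holds with $\rho_i=\sum_{j\neq i}\|\beta_i^j\|$, by the Cauchy--Schwarz inequality. Our lower bounds therefore apply to any multipliers that certify a global equilibrium in this way. They do not apply to points that are merely stationary.
\end{remark}

\subsection{Related work}

\paragraph{Existence for leaders:} Results for the conventional game use special structure, such as identical Cournot leaders~\cite{Sherali} or quasi-potential objectives~\cite{KS2}. Leyffer and Munson~\cite{LM} study a price-consistent restriction in which leaders share multipliers. More recently, Hori, Okuno and Fukuda~\cite{HOF} reformulated the follower equilibrium through a regularized Nikaido--Isoda function.

\paragraph{Exact penalties:} For a single optimization problem, a Lipschitz constant of the objective is a sufficient weight for a distance penalty~\cite{Clarke}. Penalization of coupling constraints in generalized Nash games is developed in~\cite{FK,FL,BP}. That work asks when a large enough penalty is exact, whereas we ask for the least penalty at which some equilibrium survives. Inequality \eqref{eq:single} also resembles equilibrium with switching costs~\cite{GPOL}, with the cost measured in the followers' space.

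\paragraph{Approximate equilibria in large games:} Pure approximate equilibria exist when each player has little influence. Kearns and Mansour~\cite{KM} show this for scalar aggregates by a discrete intermediate value argument. Azrieli and Shmaya~\cite{AS} use random rounding in Lipschitz games. Liu, Oudjane and Wan~\cite{LOW}, following Starr~\cite{Starr}, use the Shapley--Folkman lemma in nonconvex aggregative games. These are the closest precedents for Section~\ref{sec:bil}. They allow every player an error governed by the most influential player. Inequality \eqref{eq:single} ties the error to the influence of the deviation itself, and does not follow from their bounds. We are not aware of earlier sharp bounds for this notion.

\section{Thresholds for potential games}\label{sec:pot}

We begin by computing the threshold in a familiar example. Sections~\ref{sec:gen} and~\ref{sec:sep} give the exact conditions for potential and separable games, and Section~\ref{sec:cvx} examines the role of convexity.

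\subsection{Motivation: the example of Pang and Fukushima}

\begin{example}\label{ex:pf}
Let $X_1=X_2=[0,1]$ and $S(x)=\max\{0,1-x_1-x_2\}$. For $0<\epsilon<1$, let
\[
\varphi_1=\epsilon x_1+y_1,\qquad \varphi_2=-\epsilon x_2-y_2 .
\]
The game of~\cite{PF} is the case $\epsilon=\frac12$. We claim that, for scalar $\rho$, a $\rho$-equilibrium exists if and only if $\rho\ge1-\epsilon$.

At $x=(0,1)$, leader~1 has its least possible cost. If leader~2 lowers $x_2$ by $h$, it gains $(1-\epsilon)h$ and moves $S$ by $h$. So this point is a $\rho$-equilibrium exactly when $\rho\ge1-\epsilon$.

Now let $\rho<1-\epsilon$ and suppose that $x$ is a $\rho$-equilibrium. If $S(x)>0$, leader~1 violates \eqref{eq:single} by raising $x_1$ by $S(x)$. Hence $S(x)=0$. Leader~2 can then raise $x_2$ without penalty, so $x_2=1$. Leader~1 can then lower $x_1$ without penalty, so $x_1=0$. This point has just been excluded.
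\end{example}

\subsection{General potentials}\label{sec:gen}

Write $\Lambda_i=\sum_{j\ne i}L_j$. The sufficiency part of the next theorem combines the potential argument of~\cite{KS} with the usual proof of exact penalization~\cite{Clarke}.

\begin{theorem}[Threshold for potential games]\label{thm:pot}
Fix $L_1,\dots,L_N>0$ and $\rho\in[0,\infty)^N$.
\begin{enumerate}
\item[(i)] If $\rho_i\ge\Lambda_i$ for all $i$, then in every potential game satisfying (A1) and (A2), the potential attains its minimum over $\F$, and each minimizer is a $\rho$-equilibrium.
\item[(ii)] Otherwise there is such a game, with $X_i=[-1,1]$, $p=1$ and $S$ linear, that has no $\rho$-equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Changing the variables one leader at a time expresses $\pi$, up to a constant, as a sum of differences of the $\varphi_i$. So $\pi$ is continuous and attains its minimum over $\F$. A change in $y_j$ alone changes $\pi$ and $\varphi_j$ equally, so $\pi$ is $L_j$-Lipschitz in $y_j$.

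Let $(x,y)$ be a minimizer and let $(u_i,v_i)$ be a deviation. For $j\ne i$, let $v_j$ be a point of $S(u)$ nearest to $y_j$. Then $(u,v)\in\F$, and
\[
\pi(x,y)\le\pi(u,v)\le\pi\big(u,(v_i,y^{-i})\big)+\sum_{j\ne i}L_j\dist(y_j,S(u)).
\]
The difference $\pi(x,y)-\pi(u,(v_i,y^{-i}))$ equals the left side of \eqref{eq:def}, so \eqref{eq:def} holds.

(ii) Suppose that $\rho_1<\Lambda_1$. Choose $\lambda\in(0,1)$ with $\lambda\Lambda_1>\rho_1$, and choose $M>\Lambda_1+\rho_1$. Let $S(x)=x_1$ and
\[
\varphi_1=-M|x_1|-\lambda x_1\sum_{j\ge2}L_jx_j,\qquad
\varphi_j=L_jx_j(y_j-\lambda x_1)\quad(j\ge2).
\]
Assumption (A2) holds, and $\varphi_1+\sum_{j\ge2}L_jx_jy_j$ is a potential.

Let $x$ be a $\rho$-equilibrium. If $|x_1|<1$, moving $x_1$ away from zero by a small $h>0$ gains at least $(M-\Lambda_1)h>\rho_1h$. Hence $|x_1|=1$. A leader $j\ge2$ does not affect $S$ and has cost $(1-\lambda)L_jx_jx_1$, so $x_j=-x_1$. Leader~1 then gains $2\lambda\Lambda_1>2\rho_1$ by switching to $-x_1$, which contradicts \eqref{eq:single}.
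\end{proof}

\subsection{Separable objectives}\label{sec:sep}

Separable games are singled out in~\cite[Section 3.3]{KS}, and they include Example~\ref{ex:pf}. In this class, a higher penalty on one leader permits a lower penalty on another.

\begin{theorem}[Threshold for separable games]\label{thm:sep}
Fix $L_1,\dots,L_N>0$ and $\rho\in[0,\infty)^N$. Every separable game satisfying (A1) and (A2) has a $\rho$-equilibrium if and only if
\begin{equation}\label{eq:sum}
\sum_{i=1}^N\frac{L_i}{L_i+\rho_i}\le1 .
\end{equation}
If \eqref{eq:sum} fails, there is a counterexample with $X_i=[-1,1]$, $p=1$ and $S$ linear.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:sum} holds, and put $\omega_i=1/(L_i+\rho_i)$. The game with objectives $\omega_i\varphi_i$ is separable and has Lipschitz constants $\omega_iL_i$. Moreover,
\[
\sum_{j\ne i}\omega_jL_j\le1-\omega_iL_i=\omega_i\rho_i .
\]
By Theorem~\ref{thm:pot}(i), this game has an equilibrium for the penalties $\omega_i\rho_i$. Dividing \eqref{eq:def} by $\omega_i$ shows that the same point is a $\rho$-equilibrium of the original game.

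Suppose that \eqref{eq:sum} fails. Choose $\theta_i$ with $0<\theta_i<L_i/(L_i+\rho_i)$ and $\sum_i\theta_i=1$. Then
\begin{equation}\label{eq:theta}
L_i(1-\theta_i)>\rho_i\theta_i\qquad\text{for all }i .
\end{equation}
Let $S(x)=\sum_i\theta_ix_i$ and
\[
\varphi_i=L_i|x_i-y_i|\quad(i<N),\qquad \varphi_N=-L_N|x_N-y_N| .
\]
A move of length $h$ by leader $i$ moves $S(x)$ by $\theta_ih$ and moves $x_i-S(x)$ by $(1-\theta_i)h$.

Let $x$ be a $\rho$-equilibrium. If $x_i\ne S(x)$ for some $i<N$, a short move towards $S(x)$ violates \eqref{eq:single}, by \eqref{eq:theta}. So $x_i=S(x)$ for all $i<N$. Since $\sum_i\theta_i=1$ and $\theta_N>0$, it follows that $x_N=S(x)$. But then every move of leader $N$ violates \eqref{eq:single}, again by \eqref{eq:theta}.
\end{proof}

When $L_i=1$ and $\rho<N-1$ is a scalar, we may take $\theta_i=1/N$. Every feasible point of the resulting game is an equilibrium of $\Eae$, yet none is supported by a penalty below $N-1$.

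\begin{remark}[Smooth objectives]
In this counterexample, the largest violation of \eqref{eq:single} is a continuous positive function of $x$ on the compact set $X$. It remains positive after a uniformly small change of the objectives. We may therefore replace $|t|$ by $\sqrt{t^2+\epsilon^2}$ for small $\epsilon>0$, so \eqref{eq:sum} is necessary for smooth games as well.
\end{remark}

\subsection{The role of convexity}\label{sec:cvx}

For comparison, a standard fixed-point argument removes the dependence on $N$ when objectives are convex in $x_i$ and the follower equilibrium is unique.

\begin{proposition}\label{prop:cvx}
If $S$ is single-valued and each $\varphi_i$ is convex in $x_i$, then there is a $\rho$-equilibrium with $\rho_i=L_i$.
\end{proposition}

\begin{proof}
By (A1), $S$ is continuous. Kakutani's theorem gives $x$ such that each $x_i$ minimizes $\varphi_i(\cdot,S(x);x^{-i})$ over $X_i$. Replacing $S(x)$ by $S(u)$ changes the cost of $u_i$ by at most $L_i\|S(u)-S(x)\|$, which gives \eqref{eq:single}.
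\end{proof}

Letting $\epsilon\to0$ in Example~\ref{ex:pf} shows that these penalties cannot be reduced by a common factor.

\begin{remark}[Uniqueness is needed]
Add to the counterexample of Theorem~\ref{thm:sep} a follower who is indifferent over $[-M,M]$, so that $S(x)=\{\sum_i\theta_ix_i\}\times[-M,M]$ and $Y=[-1,1]\times[-M,M]$. Write $y_i=(\eta_i,\zeta_i)$ and let
\[
\varphi_i=L_i|x_i-\eta_i|\quad(i<N),\qquad \varphi_N=L_N\,\zeta_N(x_N-\eta_N)/\sqrt{M^2+4}.
\]
These objectives satisfy (A2) and are convex in $x_i$. As before, a $\rho$-equilibrium must have $x_N=\eta_N$. By moving a distance $h$ and choosing the better of $\zeta_N=\pm M$, leader $N$ gains $L_N(1-\theta_N)hM/\sqrt{M^2+4}$. For large $M$ this exceeds the penalty $\rho_N\theta_Nh$. So \eqref{eq:sum} remains necessary when the objectives are convex in $x_i$ and $S$ is convex-valued.
\end{remark}

\section{Thresholds for bilinear games}\label{sec:bil}

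We now turn to leaders who trade at prices set by the followers. Section~\ref{sec:model} states the result, and Sections~\ref{sec:one} and~\ref{sec:many} prove its upper bounds.

\subsection{Formulation and main result}\label{sec:model}

\begin{definition}[Bilinear game]
A game is \emph{bilinear} if each $X_i$ is a compact interval in $[-1,1]$ and
\[
\varphi_i=k_i(x_i)+x_i\,a_i^\top y_i,\qquad S(x)=\sum_{j=1}^Nx_jb_j ,
\]
where $k_i$ is continuous, $a_i,b_i\in\R^p$ and $\|a_i\|\le1$. We write $\rho^*(N,p)$ for the infimum of the scalars $\rho$ for which every such game has a $\rho$-equilibrium.
\end{definition}

Leader $i$ buys $x_i$ units of a bundle $a_i$, and each unit shifts the price vector by $b_i$. The private cost $k_i$ may be nonconvex, and the signs of $a_i$ and $b_i$ are unrestricted. Our lower bounds use both freedoms.

Bilinear games are separable with $L_i=1$, so $\rho^*(N,p)\le N-1$. The potential minimizer gives nothing better, even for $p=1$. To see this, let each leader $j\ge2$ have $X_j=\{1\}$, $a_j=1$, $b_j=0$ and $k_j=0$. Let leader~1 have $X_1=[-1,1]$, $a_1=0$, $b_1=1$ and $k_1(x_1)=-\lambda x_1$, where $0<\lambda<N-1$. On $\F$ the potential equals $(N-1-\lambda)x_1$. Its minimizer $x_1=-1$ is a $\rho$-equilibrium only if $\rho\ge\lambda$.

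\begin{theorem}[Thresholds for bilinear games]\label{thm:bil}
The following hold.
\begin{enumerate}
\item[(i)] For all $N\ge2$, \ $\sqrt{N-1}\le\rho^*(N,1)\le\sqrt{N-1}+2$.
\item[(ii)] For $N\ge2p$, \ $\rho^*(N,p)\ge\big\lfloor\frac{N-1}{2p-1}\big\rfloor^{1-1/(2p)}$.
\item[(iii)] As $N\to\infty$, uniformly in $p\ge\frac12\ln N$,
\[
\Big(\frac1e-o(1)\Big)\frac N{\ln N}\le\rho^*(N,p)\le(2+o(1))\frac N{\ln N}.
\]
The upper bound holds uniformly in all $p\ge1$.
\end{enumerate}
\end{theorem}

We first rewrite the equilibrium condition. Put
\[
w_i=\|b_i\|,\qquad z_i=\sum_{j\ne i}x_jb_j,\qquad q_i(\xi)=k_i(\xi)+a_i^\top b_i\,\xi^2 .
\]
Since $k_i$ is an arbitrary continuous function, so is $q_i$. Condition \eqref{eq:single} reads
\begin{equation}\label{eq:bil}
q_i(x_i)-q_i(\xi)+(x_i-\xi)\,a_i^\top z_i\le\rho\,w_i|x_i-\xi|\qquad\text{for all }\xi\in X_i .
\end{equation}
For a price $t\in\R^p$, let $D_i(t)=\argmin_{\xi\in X_i}\{q_i(\xi)+\xi\,a_i^\top t\}$. The map $D_i$ is upper semicontinuous and has nonempty compact values.

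\begin{lemma}[Nearly correct prices suffice]\label{lem:price}
If $x_i\in D_i(t_i)$ and $\|t_i-S(x)\|\le rw_i$ for all $i$, then $x$ is an $(r+1)$-equilibrium.
\end{lemma}

\begin{proof}
Since $x_i\in D_i(t_i)$, the left side of \eqref{eq:bil} is at most $(x_i-\xi)\,a_i^\top(z_i-t_i)$. Also $\|z_i-t_i\|\le\|x_ib_i\|+\|S(x)-t_i\|\le(r+1)w_i$.
\end{proof}

\subsection{One follower: a fixed-point lemma}\label{sec:one}

The next lemma finds an exact fixed point of a sum of discontinuous functions. Each summand may be evaluated at a nearby point, within a distance proportional to that summand's own bound.

\begin{lemma}[Fixed points of discontinuous sums]\label{lem:fix}
Let $N\ge2$, and let $f_1,\dots,f_N:\R\to\R$ be Borel functions with $|f_j|\le w_j$. For every $r>1+\sqrt{N-1}$, there are $t_1,\dots,t_N\in\R$ such that
\[
\Big|t_j-\sum_{l=1}^Nf_l(t_l)\Big|\le rw_j\qquad\text{for all }j .
\]
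\end{lemma}

\begin{proof}
If $w_j=0$, then $f_j=0$ and $t_j$ can be set equal to the sum at the end. So we may work with $m\le N$ functions, where $m\geq1$ and $w_1\ge\dots\ge w_m>0$. Put $w_{m+1}=0$ and $n=N-1$. Fix $r_0$ with $1+\sqrt n<r_0<r$, and let $\delta=(r-r_0)w_m/m$.

Call $t=(t_1,\dots,t_{m+1})$ a \emph{chain} if
\begin{equation}\label{eq:chain}
|t_{j+1}-t_j|\le r_0(w_j-w_{j+1})+\delta,\qquad j=1,\dots,m .
\end{equation}
Its \emph{excess} is $e(t)=t_{m+1}-\sum_{j\le m}f_j(t_j)$. Summing \eqref{eq:chain} gives $|t_j-t_{m+1}|\le r_0w_j+m\delta\le rw_j$. It therefore suffices to find a chain with zero excess.

Let $(t_1,\dots,t_k)$ be an initial segment of a chain, where $1\le k\le m$. Call a completion of it \emph{tight} if the inequalities \eqref{eq:chain} with $j\ge k$ hold without the term $\delta$.

\smallskip\noindent\emph{Step 1: every initial segment $(t_1,\dots,t_k)$ has two tight completions whose excesses differ by more than $2w_k$.}
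Let
\[
s=\frac{2w_k}{2+\sqrt n}\in(0,w_k),\qquad I=[\alpha,\beta]=[\,t_k-r_0(w_k-s),\ t_k+r_0(w_k-s)\,].
\]
For $z\in I$, let $\psi_z^\pm$ be the function on $[0,w_k]$ that is affine on $[0,s]$ and on $[s,w_k]$, with
\[
\psi_z^\pm(0)=z\pm r_0s,\qquad \psi_z^\pm(s)=z,\qquad \psi_z^\pm(w_k)=t_k .
\]
Both functions are $r_0$-Lipschitz. Setting $t_j=\psi_z^\pm(w_j)$ for $j>k$ therefore defines two tight completions $t^\pm(z)$. They agree at every $j$ with $w_j\ge s$.

Let $J=\{j\le m:w_j<s\}$. This set does not contain $k$, so $|J|\le n$. With $h_j=r_0(s-w_j)$,
\begin{equation}\label{eq:diff}
e(t^+(z))-e(t^-(z))=2r_0s-\sum_{j\in J}\big[f_j(z+h_j)-f_j(z-h_j)\big].
\end{equation}
For $j\in J$,
\[
\int_\alpha^\beta\big[f_j(z+h_j)-f_j(z-h_j)\big]\,dz
=\int_{\beta-h_j}^{\beta+h_j}f_j-\int_{\alpha-h_j}^{\alpha+h_j}f_j
\le4h_jw_j\le r_0s^2 ,
\]
because $4(s-w_j)w_j\le s^2$. The interval $I$ has length $2r_0(w_k-s)=r_0s\sqrt n$. So the average of \eqref{eq:diff} over $I$ is at least
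\[
2r_0s-\frac{n\,r_0s^2}{r_0s\sqrt n}=s\,(2r_0-\sqrt n)>s\,(2+\sqrt n)=2w_k .
\]
Some $z\in I$ gives at least this average, which proves Step~1.

\smallskip\noindent\emph{Step 2: some chain has zero excess.}
Suppose not. We show by downward induction on $k=m,\dots,0$ that the sign of $e(t)$ depends only on $(t_1,\dots,t_k)$. This holds for $k=m$, since $t_{m+1}$ then ranges over an interval on which $e$ is continuous and nonzero.

Assume that it holds for some $k\ge1$, and fix $(t_1,\dots,t_{k-1})$. The admissible values of $t_k$ form an interval $U$, with $U=\R$ if $k=1$. Each $\tau\in U$ has a well-defined sign. The two completions given by Step~1 for $t_k=\tau$ share that sign, so one of them has $|e|>2w_k$.

In that chain, replace $\tau$ by any $\tau'\in U$ with $|\tau'-\tau|\le\delta$. The result is still a chain, because the completion is tight. Its excess changes by $|f_k(\tau')-f_k(\tau)|\le2w_k$, so its sign does not change. The sign is thus locally constant on $U$, and hence constant. This completes the induction.

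For $k=0$ we conclude that all chains have the same sign. But for large $T$, the constant chains $(T,\dots,T)$ and $(-T,\dots,-T)$ have opposite signs. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bil}(i)]
Let $d_j(t)=\min D_j(t)$. Adding the optimality inequalities at $t$ and $t'$ gives $(d_j(t)-d_j(t'))\,a_j(t-t')\le0$. So $d_j$ is monotone if $a_j\ne0$, and it is constant if $a_j=0$. Thus $f_j=b_jd_j$ is Borel and $|f_j|\le w_j$.

For any $r>1+\sqrt{N-1}$, take $t_j$ from Lemma~\ref{lem:fix} and put $x_j=d_j(t_j)$. Then $S(x)=\sum_jf_j(t_j)$, and Lemma~\ref{lem:price} shows that $x$ is an $(r+1)$-equilibrium.
\end{proof}

\subsection{Any number of followers}\label{sec:many}

We split the leaders into blocks by influence and fix the blocks in decreasing order. Caragiannis et al.~\cite{CFGS} use a grouping by magnitude in a similar spirit for congestion games. Within a block we convexify and round at random, as in~\cite{AS,LOW}.

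\begin{proposition}\label{prop:many}
For all $N\geq2$, $p\geq1$ and $\kappa>0$, \ $\rho^*(N,p)\le1+\kappa+\sqrt N\,e^{N/\kappa}$.
\end{proposition}

\begin{proof}
Leaders with $w_j=0$ do not affect $S$ and can be assigned $x_j\in D_j(S(x))$ at the end. Order the others so that $w_1\ge\dots\ge w_m>0$, and let $T_k=\sum_{j>k}w_j$. Call $k\in\{1,\dots,m\}$ a \emph{cut} if $T_k\le\kappa w_k$. In particular, $m$ is a cut. The cuts divide $\{1,\dots,m\}$ into consecutive blocks, each ending at its only cut.

Let $B$ be a block ending at $k$. Then $T_{k-1}\le(1+\kappa)w_k$. Every other $j\in B$ satisfies $w_j<T_j/\kappa$, and hence $T_{j-1}\le(1+1/\kappa)T_j$. For these $j$,
\[
w_j<\frac{T_j}\kappa\le(1+1/\kappa)^{k-j}w_k\le e^{N/\kappa}w_k .
\]
Consequently $\sum_{j\in B}w_j^2\le Ne^{2N/\kappa}w_k^2$.

Suppose that the strategies in the blocks before $B$ have been chosen, and let $c$ be their contribution to $S$. The map $t\mapsto c+\sum_{j\in B}b_j\conv D_j(t)$ is bounded and upper semicontinuous, with nonempty compact convex values. By Kakutani's theorem, there are $t$ and $\bar x_j\in\conv D_j(t)$ with $t=c+\sum_{j\in B}\bar x_jb_j$.

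Choose independent random $x_j\in D_j(t)$ with means $\bar x_j$. Each has variance at most $1$, so
\[
\mathbb E\,\Big\|c+\sum_{j\in B}x_jb_j-t\Big\|^2\le\sum_{j\in B}w_j^2 .
\]
Fix an outcome that satisfies this bound, and set $t_j=t$ for $j\in B$. The later blocks contribute a vector of norm at most $T_k\le\kappa w_k$. Since $w_k\le w_j$ for $j\in B$, the final profile satisfies
\[
\|S(x)-t_j\|\le\big(\kappa+\sqrt N\,e^{N/\kappa}\big)w_j\qquad(j\in B).
\]
This holds for every block, so Lemma~\ref{lem:price} applies.
\end{proof}

For large $N$, take $\kappa=N/(\frac12\ln N-2\ln\ln N)$. Then $\kappa=(2+o(1))N/\ln N$ and $\sqrt N\,e^{N/\kappa}=N/(\ln N)^2$. This proves the upper bound in Theorem~\ref{thm:bil}(iii).

\section{An example: a cascade of markets}\label{sec:ex}

One construction gives all the lower bounds in Theorem~\ref{thm:bil}. A single leader with a nonconvex cost pushes the first price up or down. One group of leaders amplifies that push, a second group passes it to the next price, and so on. The last price then moves far enough that the first leader wants to reverse its choice.

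\begin{example}\label{ex:cascade}
Let $N\ge2p$, and put
\[
n=\Big\lfloor\frac{N-1}{2p-1}\Big\rfloor,\qquad g=n^{1/(2p)},\qquad R=\frac ng=g^{2p-1},\qquad
\alpha_\ell=\frac{g^{2\ell-1}}n,\qquad \gamma_\ell=\frac{g^{2\ell}}n .
\]
All strategy sets are $[-1,1]$. Besides leader~1, there are groups $A_1,\dots,A_p$ and $B_1,\dots,B_{p-1}$, each with $n$ leaders. With $e_1,\dots,e_p$ denoting the standard basis, their data are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & a_j & b_j & q_j(\xi)\\ \hline
j=1 & e_p & e_1 & -M|\xi|\\
j\in A_\ell & e_\ell & -\alpha_\ell e_\ell & \frac12(n-1)\alpha_\ell\,\xi^2\\
j\in B_\ell & e_\ell & -\gamma_\ell e_{\ell+1} & 0
\end{array}
\]
Here $M>R+\sum_jw_j$. Any remaining leaders have $a_j=b_j=0$ and $q_j=0$.
\end{example}

\begin{proposition}\label{prop:cascade}
The game of Example~\ref{ex:cascade} has no $\rho$-equilibrium for $\rho<R$.
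\end{proposition}

\begin{proof}
Suppose that $x$ satisfies \eqref{eq:bil} with $\rho<R$. If $|x_1|<1$, moving $x_1$ away from zero by a small $h>0$ gains at least $(M-\sum_jw_j)h>\rho h$. So $|x_1|=1$. All the $q_j$ are even, so $-x$ also satisfies \eqref{eq:bil}, and we may assume that $x_1=1$.

Let $c_\ell$ be the contribution to the coordinate $S_\ell(x)$ of the leaders outside $A_\ell$. It comes from leader~1 if $\ell=1$, and from $B_{\ell-1}$ otherwise. We show by induction that $c_\ell=g^{2\ell-2}$ and that every member of $A_\ell$ plays $-1$. We have $c_1=1$. Assume that $c_\ell=g^{2\ell-2}$.

Choose $j\in A_\ell$ with $x_j$ largest. Its marginal cost is
\[
q_j'(x_j)+a_j^\top z_j=c_\ell+\alpha_\ell\sum_{l\in A_\ell\setminus\{j\}}(x_j-x_l)\ \ge\ g^{2\ell-2}=R\alpha_\ell>\rho w_j .
\]
If $x_j>-1$, a small decrease of $x_j$ violates \eqref{eq:bil}. Hence every member of $A_\ell$ plays $-1$, and $A_\ell$ contributes $n\alpha_\ell=g^{2\ell-1}$ to $S_\ell(x)$.

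If $\ell<p$, each $j\in B_\ell$ has marginal cost $a_j^\top z_j=S_\ell(x)>g^{2\ell-1}=R\gamma_\ell>\rho w_j$. So every member of $B_\ell$ also plays $-1$, and $c_{\ell+1}=n\gamma_\ell=g^{2\ell}$. This completes the induction.

The group $A_p$ contributes $g^{2p-1}=R$ to the last coordinate of $z_1$, and any other contribution to that coordinate is nonnegative. So $a_1^\top z_1\ge R$. By switching to $-1$, leader~1 gains at least $2R$, while its penalty is $2\rho$. This contradicts \eqref{eq:bil}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:bil}]
Since $R=n^{1-1/(2p)}$, Proposition~\ref{prop:cascade} gives (ii). The case $p=1$ is the lower bound in (i).

Padding the vectors $a_j$ and $b_j$ with zeros shows that $\rho^*(N,p)$ is nondecreasing in $p$. For (iii), it therefore suffices to apply (ii) with $p=\lceil\frac12\ln N\rceil$. Then $n=(1+o(1))N/\ln N$ and $n^{-1/(2p)}\ge N^{-1/\ln N}=1/e$.
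\end{proof}

Every private cost $k_j$ in Example~\ref{ex:cascade} is convex except $k_1$. If $k_1$ were convex too, Proposition~\ref{prop:cvx} would give a $1$-equilibrium. A single nonconvex leader is thus enough to raise the required penalty from at most $1$ to $\sqrt{N-1}$ with one follower, and to order $N/\ln N$ with logarithmically many.

\section{Conclusions}\label{sec:conc}

The shared-constraint game of Kulkarni and Shanbhag is joined to the conventional game by a family of penalized games. For compact potential games with objectives that are $1$-Lipschitz in the follower variables, existence is guaranteed at the penalty $N-1$ and at no smaller one. The potential minimizer attains this value. Any general method for moving closer to the conventional game must therefore use more than the potential.

Bilinear games have such additional structure. Their threshold is $\sqrt{N-1}$ up to an additive $2$ with one follower, and has order $N/\ln N$ with at least $\frac12\ln N$ followers. We have not determined whether $\rho^*(N,1)=\sqrt{N-1}$ for all $N$, or whether the exponent $1-1/(2p)$ is optimal for fixed $p\ge2$.

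\end{document}
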